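# Two-Sided Weight Design for Distributed Approximate Newton Algorithms Gains at Most a Factor of Nine over Gradient Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed approximate Newton algorithm of Anderson, Chang and Martínez chooses a graph Laplacian $L$ so that $LHL$ is well conditioned, where $H$ is the Hessian of a resource allocation problem. A weighted gradient method chooses a matrix $W$ on the same graph so that $WH$ is well conditioned. We ask how much the first, nonconvex design can gain over the second, convex one. On a $\chi$-colorable graph, we convert any $L$ into a Laplacian $W\succeq L^2$ such that the largest eigenvalue of $WH$ is at most $(3-4/\chi)^2$ times that of $LHL$. This constant is optimal for every $\chi$. Hence the optimal condition number improves by less than a factor of nine, whatever the network and the costs, and it never improves on bipartite graphs. With odd cycles the gain is real: we construct instances where it comes arbitrarily close to five. A separate argument for well-conditioned instances gives a universal bound on the speedup per communication round.

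## 1 Introduction

*Motivation.* In distributed resource allocation, the speed of an algorithm depends on the weights that agents put on their links. Anderson, Chang and Martínez [1] introduced a distributed approximate Newton algorithm (DANA) with a *two-sided* weight design, in which a Laplacian multiplies the Hessian on both sides. In their simulations it outperforms gradient descent with *one-sided* weights, even when only the first term of the Newton series is kept. However, the two-sided design is nonconvex, and each of its steps uses two-hop information. It is therefore natural to ask how much it can gain when both designs are solved exactly. For identical quadratic costs it gains nothing, because it squares the condition number of the Laplacian. The question concerns heterogeneous costs, for which the Laplacian and the Hessian do not commute.

*Literature Review.* Xiao and Boyd [14] computed optimal gradient weights for resource allocation by semidefinite programming. The condition number formulation used here appears in [7], and later work on one-sided weights includes [5, 15]. The two-sided design is developed in [1, 2, 3], where it is compared with gradient weights numerically. We know of no earlier theorem relating the two optimal values. An elementary comparison is possible, but it deteriorates with the spread of the curvatures (Remark 1). Optimal one-sided weights are also related to vertex expansion [11, 13], but a comparison through those inequalities loses a square and a logarithm.

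Our proofs borrow several ideas. Weighting the Cauchy–Schwarz inequality by a Perron vector is the classical Schur test. Colorings are used to compare the adjacency, Laplacian and signless Laplacian spectra in [6, 12]. Pairs of graph embeddings arise as dual variables for weight design in [8]. Our extremal networks are modeled on the Cesàro operator $C$, which has $\|C\|=2$ and $\|I-C\|=1$ [4].

*Statement of Contributions.* Let $\kappa_1$ and $\kappa_2$ be the optimal one-sided and two-sided condition numbers on a $\chi$-colorable graph.

1. We give an explicit conversion from two-sided to one-sided weights that loses a factor of at most $(3-4/\chi)^2$ (Theorem 1). The constant in this conversion is optimal for every $\chi$ (Theorem 3). In particular, $\kappa_1<9\kappa_2$ always.
2. We prove that
$$1+4\max_{0<\lambda<1}\lambda(1-\lambda^{\chi-2})\;\le\;\sup\frac{\kappa_1}{\kappa_2}\;\le\;\Big(3-\frac4\chi\Big)^2,$$
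where the supremum is over all $\chi$-colorable instances (Corollary 1 and Theorem 4). It equals $1$ for bipartite graphs, is at least $2$ for three colors, and lies in $[5,9]$ for general graphs. We do not determine its exact value for $\chi\ge3$.
3. We show that $\kappa_1\to1$ uniformly as $\kappa_2\to1$ (Theorem 2). Together, these bounds limit the worst-case speedup of DANA per communication round by an absolute constant (Corollary 2).

*Organization.* Section 2 fixes notation and Section 3 states the two designs. Section 4 proves the upper bounds, and Section 5 constructs the extremal networks. Section 6 turns to communication rounds, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notation

We write $\mathbf 1$ for the all-ones vector, $e_i$ for a coordinate vector, and $\|\cdot\|$ for the Euclidean and operator norms. The pseudoinverse of $S$ is $S^+$, and $\circ$ is the entrywise product. Real eigenvalues are ordered as $\mu_1\le\dots\le\mu_n$.

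For $H=\operatorname{diag}(h)\succ0$, define the symmetric matrix $V_H$ by
$$x^\top V_Hx=\min_{c\in\mathbb R}\sum_i (x_i-c)^2/h_i .$$
Thus $V_H\preceq H^{-1}$, and $x^\top V_Hx=x^\top H^{-1}x$ when $\mathbf 1^\top H^{-1}x=0$. If $S\succeq0$ has kernel $\operatorname{span}(\mathbf 1)$, the Courant–Fischer theorem gives
$$\mu_2(SH)=\min_x\frac{x^\top Sx}{x^\top V_Hx},\qquad \mu_n(SH)=\max_x\frac{x^\top Sx}{x^\top V_Hx},\tag{1}$$
where $x$ ranges over nonconstant vectors.

### 2.2 Graph Theory

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a connected undirected graph with $n\ge2$ nodes. Let $\mathcal W$ be the linear space of matrices
$$\sum_{ij\in\mathcal E}w_{ij}(e_i-e_j)(e_i-e_j)^\top,\qquad w_{ij}\in\mathbb R.$$
A *Laplacian* is an element of $\mathcal W$ with nonnegative weights and kernel $\operatorname{span}(\mathbf 1)$. Its *signless Laplacian* $Q$ is obtained by taking absolute values entrywise, so that $(Qv)_i=\sum_jw_{ij}(v_i+v_j)$.

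Vectors $x,y$ form an *isometric pair* if $|x_i-x_j|=|y_i-y_j|$ on every edge. In that case $x^\top Wx=y^\top Wy$ for all $W\in\mathcal W$.

### 2.3 Schur Products

**Lemma 1 (Schur Product Bound [10, Section 5.5]).** *If $\Gamma\succeq0$ has unit diagonal, then $\|\Gamma\circ X\|\le\|X\|$ for every matrix $X$ of the same size.*

## 3 Problem Statement

The agents solve
$$\mathcal P1:\qquad \min_x\ f(x)=\sum_{i=1}^nf_i(x_i)\quad\text{subject to}\quad \mathbf 1^\top x=d,$$
starting from a feasible point. Let $x^\star$ be the optimizer and $H(x)=\nabla^2f(x)$.

**Assumption 1 (Curvature Bounds).** Each $f_i$ is $C^2$, and $0<\delta_i\le f_i''\le\Delta_i$ for known $\delta_i,\Delta_i$.

An *instance* is a triple $(\mathcal G,\delta,\Delta)$. It is *quadratic* if $\delta=\Delta$. Put $H_\delta=\operatorname{diag}(\delta)$ and $H_\Delta=\operatorname{diag}(\Delta)$. The weighted gradient method and unit-step DANA of order $q\ge0$ are
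$$x^+=x-W\nabla f(x),\tag{2}$$
$$x^+=x-L\sum_{p=0}^q\big(I-LH(x)L\big)^pL\nabla f(x).\tag{3}$$
For $S\succeq0$ with kernel $\operatorname{span}(\mathbf 1)$, let $\kappa(S)=\mu_n(SH_\Delta)/\mu_2(SH_\delta)$. The two designs are
$$\mathcal P2:\qquad \kappa_1=\inf\{\kappa(W): W\in\mathcal W,\ W\succeq0,\ \ker W=\operatorname{span}(\mathbf 1)\},$$
$$\mathcal P3:\qquad \kappa_2=\inf\{\kappa(L^2): L\text{ is a Laplacian on }\mathcal G\}.$$
Set $\varepsilon_j=(\kappa_j-1)/(\kappa_j+1)$ for $j=1,2$. Since $LHL$ and $L^2H$ have the same spectrum, rescaling $L$ shows that $\varepsilon_2$ is the optimal value of the bilinear problem $\mathcal P3$ of [1]. By (1), $\mathcal P2$ is a semidefinite program. As in [14], it allows negative weights.

**Problem 1 (Gain of the Two-Sided Design).** How much smaller can $\kappa_2$ and $\varepsilon_2$ be than $\kappa_1$ and $\varepsilon_1$?

**Remark 1 (An Elementary Comparison).** One can try $W=L$. If $aV_{H_\delta}\preceq L^2\preceq bV_{H_\Delta}$, operator monotonicity of the square root gives
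$$\sqrt{a\delta_{\min}}\,V_{H_\delta}\preceq L\preceq\sqrt{b\Delta_{\max}}\,V_{H_\Delta}.$$
Hence $\kappa_1\le\sqrt{\kappa_2\,\Delta_{\max}/\delta_{\min}}$. This leaves room for an unbounded gain when the curvatures are spread out.

## 4 From Two-Sided to One-Sided Weights

We first convert an arbitrary two-sided design at a constant loss. We then treat nearly perfect designs, for which a constant loss in $\kappa$ is too much.

### 4.1 The Conversion

Put $c_\chi=3-4/\chi$ for $\chi\ge2$.

**Lemma 2 (Removing the Signs).** *Let $L$ be a Laplacian on a $\chi$-colorable graph, with signless Laplacian $Q$. Then $\|H^{1/2}Q\|\le c_\chi\|H^{1/2}L\|$ for every diagonal $H\succ0$.*

*Proof.* Identify the colors with the unit vectors of a regular simplex centered at the origin. The Gram matrix $\Gamma$ of the nodes' colors has unit diagonal, and $\Gamma_{ij}=-1/(\chi-1)$ on edges. Comparing entries gives
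$$Q=(2-2/\chi)\,\Gamma\circ L-(1-2/\chi)L.$$
Multiply by $H^{1/2}$, note that $H^{1/2}(\Gamma\circ L)=\Gamma\circ(H^{1/2}L)$, and apply Lemma 1. ∎

The matrix $QHQ$ is entrywise nonnegative and irreducible. Its largest eigenvalue $\rho=\|H^{1/2}Q\|^2$ therefore has a positive eigenvector $v$. Let $g=HQv$, and let $W$ be the Laplacian with weights
$$\widetilde w_{ij}=\rho\,w_{ij}\,\frac{v_i+v_j}{g_i+g_j},\tag{4}$$
where $w_{ij}$ are the weights of $L$.

**Theorem 1 (One-Hop Domination of the Squared Laplacian).** *Let $L$ be a Laplacian on a $\chi$-colorable graph, and let $H\succ0$ be diagonal. The Laplacian $W$ defined by (4) satisfies*
$$W\succeq L^2\qquad\text{and}\qquad \mu_n(WH)\le c_\chi^2\,\mu_n(L^2H).$$

*Proof.* We have $Qv=H^{-1}g$ and $Qg=\rho v$. Put $t_{ij}=(v_i+v_j)/(g_i+g_j)$. For $\alpha,\beta>0$,
$$(a-b)^2\le(\alpha+\beta)(a^2/\alpha+b^2/\beta).$$
Taking $(\alpha,\beta)=(g_i,g_j)$ on each edge gives, for every $y$,
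$$\sum_{ij\in\mathcal E}w_{ij}t_{ij}(y_i-y_j)^2\le\sum_i\frac{(Qv)_i}{g_i}\,y_i^2=y^\top H^{-1}y.\tag{5}$$
Taking $(\alpha,\beta)=(v_i,v_j)$ gives, for every $z$,
$$\sum_{ij\in\mathcal E}\frac{w_{ij}}{t_{ij}}(z_i-z_j)^2\le\sum_i\frac{(Qg)_i}{v_i}\,z_i^2=\rho\|z\|^2.\tag{6}$$
By the Cauchy–Schwarz inequality and (6),
$$(z^\top Ly)^2=\Big(\sum_{ij\in\mathcal E}w_{ij}(z_i-z_j)(y_i-y_j)\Big)^2\le\|z\|^2\,y^\top Wy.$$
Maximizing over unit vectors $z$ yields $L^2\preceq W$. Inequality (5) says that $W\preceq\rho H^{-1}$. Hence $\mu_n(WH)\le\rho$, and $\rho\le c_\chi^2\mu_n(L^2H)$ by Lemma 2. ∎

**Corollary 1 (Bounded Gain).** *Every $\chi$-colorable instance satisfies $\kappa_1\le c_\chi^2\kappa_2<9\kappa_2$. Every bipartite instance satisfies $\kappa_1\le\kappa_2$.*

*Proof.* Apply Theorem 1 with $H=H_\Delta$. By (1), $W\succeq L^2$ implies $\mu_2(WH_\delta)\ge\mu_2(L^2H_\delta)$. Thus $\kappa(W)\le c_\chi^2\kappa(L^2)$. ∎

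The conversion needs neither negative weights nor the lower bounds $\delta_i$.

### 4.2 Well-Conditioned Instances

When $\varepsilon_2$ is tiny, Corollary 1 only bounds $\varepsilon_1$ by about $4/5$. This would still permit an unbounded gain in the number of iterations. To exclude it, we use the sign pattern of $L^2$.

Let $m$ be a positive probability vector on $\mathcal N$. Write $\mathbb P$, $\mathbb E$ and $\operatorname{Var}$ for probability, mean and variance under $m$, with $\operatorname{Var}a=\mathbb E\|a-\mathbb Ea\|^2$ for vector-valued $a$. Put $V=\operatorname{diag}(m)-mm^\top$. For indicator functions, the next lemma is an analogue of Haemers' separation inequality [9].

**Lemma 3 (Separation).** *Suppose that a Laplacian $L$ satisfies $(1-\varepsilon)V\preceq L^2\preceq(1+\varepsilon)V$. Let $a_i,b_i$ be vectors such that $\langle a_i,b_j\rangle\ge0$ for all $i,j$, with equality whenever $i=j$ or $ij\in\mathcal E$. Then*
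$$\langle\mathbb Ea,\mathbb Eb\rangle\le\varepsilon\sqrt{\operatorname{Var}a\,\operatorname{Var}b}.$$

*Proof.* For distinct nonadjacent $i,j$ we have $(L^2)_{ij}=\sum_lw_{il}w_{lj}\ge0$. Hence $\sum_{i,j}(L^2)_{ij}\langle a_i,b_j\rangle\ge0$. Also $\sum_{i,j}V_{ij}\langle a_i,b_j\rangle=-\langle\mathbb Ea,\mathbb Eb\rangle$. Therefore
$$\langle\mathbb Ea,\mathbb Eb\rangle\le\sum_{i,j}(L^2-V)_{ij}\langle a_i,b_j\rangle\le\varepsilon\sqrt{\operatorname{Var}a\,\operatorname{Var}b},$$
where the last step uses $-\varepsilon V\preceq L^2-V\preceq\varepsilon V$. ∎

**Theorem 2 (Nearly Perfect Designs).** *Every instance satisfies $\varepsilon_1\le5\sqrt{\varepsilon_2}$.*

*Proof.* We may assume $\varepsilon_2<1/25$. Fix $\varepsilon\in(\varepsilon_2,1/25)$. Rescale the costs so that $m_i=1/\Delta_i$ is a probability vector; then $V=V_{H_\Delta}$. By (1), some Laplacian $L$ satisfies
$$(1-\varepsilon)V\preceq(1-\varepsilon)V_{H_\delta}\preceq L^2\preceq(1+\varepsilon)V.\tag{7}$$

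*Step 1: duality.* Equip the symmetric matrices with zero row sums with the norm $\|(V^+)^{1/2}S(V^+)^{1/2}\|$. Let $\eta$ be the distance from $V$ to $\mathcal W$. We claim that
$$\eta\le4\sqrt\varepsilon+3\varepsilon.\tag{8}$$
Assume $\eta>0$. There is a linear functional of norm one that vanishes on $\mathcal W$ and equals $\eta$ at $V$. Represent it by a symmetric matrix of trace norm one, and factor the positive and negative parts of that matrix. The functional becomes
$$S\mapsto\sum_{i,j}S_{ij}\big(\langle x_i,x_j\rangle-\langle y_i,y_j\rangle\big),$$
with vectors $x_i,y_i$ such that $\operatorname{Var}x+\operatorname{Var}y=1$. Translate them so that $\mathbb Ex=\mathbb Ey=0$, and define
$$u_i=\sqrt{\|x_i\|^2+\|y_i\|^2},\qquad \phi_i=\|x_i\|^2-\|y_i\|^2,\qquad \psi_{ij}=\|x_i-x_j\|^2-\|y_i-y_j\|^2.$$
Then $\mathbb Eu^2=1$ and $\mathbb E\phi=\eta$. Moreover, $\psi_{ij}=0$ if $i=j$ or $ij\in\mathcal E$.

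*Step 2: an exceptional set.* Let $r_i$ be the minimum of $u_j$ over $j=i$ and the neighbors of $i$. For any such $j$, the triangle inequality and $\psi_{ij}=0$ give $\big|\|x_i\|-\|y_i\|\big|\le\|x_j\|+\|y_j\|$. Hence
$$|\phi_i|\le2u_ir_i.\tag{9}$$
For $t\ge\sqrt2$, the sets $\{r>t\}$ and $\{u\le t\}$ are disjoint and no edge joins them. The second has probability at least $1/2$. Applying Lemma 3 to their indicators and squaring gives
$$\mathbb P(r>t)\le2\varepsilon^2\,\mathbb P(u>t).$$
Let $X=\{r>\sqrt2\}$ and $Y=\mathcal N\setminus X$. The tail bound gives $\mathbb P(X)\le\varepsilon^2$, and integrating it gives $\mathbb E[r^21_X]\le2\varepsilon^2$. By (9) and Cauchy–Schwarz,
$$\mathbb E[|\phi|1_X]\le2\sqrt2\,\varepsilon,\qquad \|\mathbb E[x1_Y]\|=\|\mathbb E[x1_X]\|\le\varepsilon.\tag{10}$$

*Step 3: the remaining nodes.* We have $\psi_{ij}=\langle\alpha_i,\beta_j\rangle$, where
$$\alpha_i=\sqrt2\,(\phi_i/2,\ 1,\ -x_i,\ y_i),\qquad \beta_j=\sqrt2\,(1,\ \phi_j/2,\ x_j,\ y_j).$$
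Put $\tau_i=\|\alpha_i\|=\|\beta_i\|$. By (9), $\tau_i^2\le2+6u_i^2$ on $Y$, so $\mathbb E[\tau^21_Y]\le8$.

Set $a_i=\alpha_i\otimes\alpha_i/\tau_i$ and $b_i=\beta_i\otimes\beta_i/\tau_i$ on $Y$, and set both to zero on $X$. Lemma 3 gives
$$\sum_{i,j\in Y}m_im_j\frac{\psi_{ij}^2}{\tau_i\tau_j}\le8\varepsilon.$$
By Cauchy–Schwarz, $\sum_{i,j\in Y}m_im_j\psi_{ij}\le\sqrt{8\varepsilon}\;\mathbb E[\tau1_Y]\le8\sqrt\varepsilon$. On the other hand, expanding $\psi_{ij}$ and using (10),
$$\sum_{i,j\in Y}m_im_j\psi_{ij}\ge2\,\mathbb P(Y)\,\mathbb E[\phi1_Y]-2\varepsilon^2\ge2\,\mathbb E[\phi1_Y]-4\varepsilon^2.$$
Thus $\eta\le4\sqrt\varepsilon+2\varepsilon^2+2\sqrt2\,\varepsilon$, which proves (8).

*Step 4: conclusion.* By (8), $\eta<1$. Some $W\in\mathcal W$ satisfies $(1-\eta)V\preceq W\preceq(1+\eta)V$. By (1) and (7),
$$\kappa(W)\le\frac{1+\eta}{1-\eta}\cdot\frac{1+\varepsilon}{1-\varepsilon}.$$
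Hence $\varepsilon_1\le\eta+\varepsilon\le5\sqrt\varepsilon$. Let $\varepsilon\downarrow\varepsilon_2$. ∎

## 5 Extremal Networks

We now show that Theorem 1 is sharp and that the two-sided design sometimes wins. Both constructions use groups of agents of very different sizes, which make an undirected network act like a directed one.

### 5.1 Replicating Agents

Let $L_0$ be a Laplacian with weights $w_{ij}$. Let $H_0=\operatorname{diag}(h)\succ0$, and let $N=\operatorname{diag}(\nu)$ with positive integers $\nu_i$. Replace node $i$ by $\nu_i$ mutually nonadjacent copies, each with curvature $\nu_ih_i$. For each edge $ij$, join every copy of $i$ to every copy of $j$ with weight $w_{ij}/(\nu_i\nu_j)$.

Call the resulting Laplacian and Hessian $L$ and $H$. Let $\hat x$ be the vector that equals $x_i$ on all copies of $i$. Colorings and isometric pairs carry over to the new graph.

**Lemma 4 (Replication).** *The vector $L\hat x$ equals $(L_0x)_i/\nu_i$ on the copies of $i$. Moreover,*
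$$\|L\hat x\|=\|N^{-1/2}L_0x\|,\qquad \hat x^\top H^{-1}\hat y=x^\top H_0^{-1}y,\qquad \mu_n(L^2H)=\|N^{-1/2}L_0H_0^{1/2}\|^2.$$

*Proof.* All claims but the last follow by summing over copies. On vectors that are constant on each group, $LH^{1/2}$ has matrix $N^{-1/2}L_0H_0^{1/2}$ in the basis of normalized group indicators. On vectors supported on group $i$ with sum zero, it is multiplication by the $i$th diagonal entry of that matrix. These subspaces are orthogonal and span the whole space. ∎

Now take an acyclic digraph with arc weights $a_{uv}>0$, and define
$$(\vec Lx)_u=\sum_{v:\,u\to v}a_{uv}(x_u-x_v).$$
Give the nodes nonnegative integer ranks that increase strictly along arcs, and put $\nu_u=J^{\operatorname{rank}(u)}$ for an integer $J$. Suppose the underlying undirected graph has weights with $w_{uv}/\sqrt{\nu_u}\to a_{uv}$ for each arc $u\to v$. Then $w_{uv}/\sqrt{\nu_v}\to0$, and so
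$$N^{-1/2}L_0\to\vec L\qquad\text{as }J\to\infty.\tag{11}$$

### 5.2 Sharpness of the Conversion

**Theorem 3 (Optimality of the Constant).** *Let $\chi\ge2$ and $0<c<c_\chi$. There are a $\chi$-colorable graph, a Laplacian $L$ and a diagonal $H\succ0$ such that every $W\in\mathcal W$ with $W\succeq L^2$ satisfies $\mu_n(WH)>c^2\mu_n(L^2H)$.*

*Proof.* The case $\chi=2$ follows from (1), so let $\chi\ge3$. For any isometric pair and any such $W$,
$$\|Lx\|^2\le x^\top Wx=y^\top Wy\le\mu_n(WH)\,y^\top H^{-1}y.$$
By Lemma 4 and (11), it suffices to find a connected $\chi$-colorable acyclic digraph, curvatures $H_0$ and an isometric pair with
$$\frac{\|\vec Lx\|^2}{\|\vec LH_0^{1/2}\|^2\;y^\top H_0^{-1}y}>c^2.\tag{12}$$

Put $\theta=1-2/\chi$ and $\omega=2(\chi-1)/(\chi-2)$. Let $C_0$ be the strictly upper triangular $k\times k$ matrix with entries $(1-\theta)\theta^{j-i-1}$ for $j>i$. Define
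$$C=\omega\,C_0\otimes P,\qquad P=\frac{\mathbf 1\mathbf 1^\top-I_\chi}{\chi-1}.$$
The symmetric matrix $P$ has eigenvalues $1$ and $-1/(\chi-1)$. The Toeplitz matrix $C_0$ has symbol $(1-\theta)\zeta/(1-\theta\zeta)$, which maps the unit circle onto the circle with diameter $[-1/(\chi-1),\,1]$.

The norm of a Toeplitz matrix is at most the maximum modulus of its symbol. The distance from a real number to the circle above is largest at one of its two real points. Diagonalizing $P$, we obtain
$$\|I-C\|\le\max_{\alpha,\beta\in\{1,\,-1/(\chi-1)\}}|1-\omega\alpha\beta|=\frac{\chi}{\chi-2}.$$
Row $i$ of $C_0$ sums to $1-\theta^{k-i}$, and $1+\omega=(3\chi-4)/(\chi-2)$. So for large $k$,
$$\frac{\|(I+C)\mathbf 1\|^2}{k\chi\,\|I-C\|^2}>c^2.\tag{13}$$

Take a node $u=(i,a)$ for each row of $C$, where $1\le i\le k$ and $1\le a\le\chi$. Put $r_u=B^i$ and $h_u=r_u^2$. Draw an arc $u\to v$ of weight $C_{uv}/r_v$ whenever $C_{uv}>0$. Attach to each $u$ a new leaf $u'$ of curvature $1/B$, by an arc $u\to u'$ of weight $1/r_u$. The graph is connected, and the coloring by $a$ extends to the leaves. Define an isometric pair by
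$$x_u=y_u=r_u,\qquad x_{u'}=2r_u,\qquad y_{u'}=0.$$
Then $y^\top H_0^{-1}y=k\chi$.

As $B\to\infty$, we have $r_u/r_v\to0$ whenever $C_{uv}>0$. Hence $\vec LH_0^{1/2}$ tends to $I-C$ padded with zeros, and $\vec Lx$ tends to $-(I+C)\mathbf 1$ padded with zeros. For large $B$, (13) gives (12). ∎

### 5.3 Instances Where the Two-Sided Design Wins

Theorem 3 does not by itself separate $\kappa_1$ from $\kappa_2$, because its test vector need not be a slowest mode. We now force the slowest mode to be an exchange between two agents with almost linear costs.

Consider an acyclic digraph with a single source $s$. Let it carry a unit flow from $s$ to its sinks, with value $\varphi_{uv}>0$ on each arc. Assign a number $p_u>0$ to each non-sink, and $p_u=0$ to each sink. Let $\mathcal A$ be a set of nodes that contains the sinks but not $s$, and assign a number $m_v>0$ to each $v\in\mathcal A$.

**Lemma 5 (From Flows to Instances).** *Suppose that the digraph is $\chi$-colorable and that*
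$$\sum_{v\in\mathcal A}\frac1{m_v}\Big(\sum_{u:\,u\to v}\varphi_{uv}(g_v-g_u)\Big)^2\le\sum_up_ug_u^2\tag{14}$$
*for every $g$ that vanishes on the sinks. Let $x,y$ be an isometric pair with $x_s\neq0$, with $x=0$ on the sinks, and with $y=0$ outside $\mathcal A$. Then there is a sequence of $\chi$-colorable quadratic instances with $\kappa_1\to\infty$ and*
$$\liminf\frac{\kappa_1}{\kappa_2}\ge\frac{x_s^2}{\big(\sum_up_u\big)\big(\sum_{v\in\mathcal A}m_vy_v^2\big)}.\tag{15}$$

*Proof.* Choose ranks with $\operatorname{rank}(s)=0$, and set
$$\nu_u=J^{\operatorname{rank}(u)},\qquad z_u=\sqrt{p_u/\nu_u},\qquad w_{uv}=\frac{\varphi_{uv}}{z_u-z_v}.$$
The weights are positive for large $J$. Glue the digraph to a mirror copy along the sinks, and call the second source $s'$. Extend $x,z$ oddly and $y,w,\nu,p$ evenly. Flow conservation gives $L_0z=e_s-e_{s'}$.

For $\tau>0$, choose mirror-symmetric curvatures as follows:

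- $h_v=1/m_v$ on the non-sinks in $\mathcal A$;
- $h_v=1/(2m_v)$ on the sinks;
- $h_s=h_{s'}=\tau^2$, and $h_v=\tau$ on all other nodes.

Replicate the nodes as in Lemma 4. The nodes $s,s'$ remain single agents. Below, sums involving $p_u$ or $m_v$ refer to one half of the glued graph.

*Largest eigenvalue.* The limit (11) holds with $a_{uv}=\varphi_{uv}/\sqrt{p_u}$. The rows of $\vec L$ at the sinks vanish. Apply $\vec L^\top$ to a vector $(\sqrt{p_u}\,g_u)_u$, where $g$ is arbitrary on the two halves and zero on the sinks. At a non-sink in $\mathcal A$, flow conservation shows that the result is the inner sum in (14). At a sink it is the sum $\alpha+\alpha'$ of two such terms, one from each half, and $(\alpha+\alpha')^2/2\le\alpha^2+\alpha'^2$.

So (14) gives $\|H_0^{1/2}\vec L^\top\|\le1$ at $\tau=0$. By Lemma 4,
$$\limsup_{J\to\infty}\ \lim_{\tau\to0}\mu_n(L^2H)\le1.\tag{16}$$

*Smallest nonzero eigenvalue.* Fix $J$. The Rayleigh quotient of $LHL$ on $\mathbf 1^\perp$ gives
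$$\frac{\tau^2}{\mu_2(L^2H)}=\max\{\|L^+b\|^2:\ b\perp\mathbf 1,\ b^\top Hb\le\tau^2\}.$$
As $\tau\to0$, the feasible set shrinks to the segment $\{\beta(e_s-e_{s'}):2\beta^2\le1\}$. We have $L\hat z=e_s-e_{s'}$, and $\hat z\perp\mathbf 1$ by oddness. Therefore
$$\lim_{\tau\to0}\frac{\tau^2}{\mu_2(L^2H)}=\tfrac12\|\hat z\|^2=\sum_up_u.\tag{17}$$

*One-sided designs.* By oddness, $\mathbf 1^\top H^{-1}\hat x=0$. For every $W$ feasible for $\mathcal P2$, (1) gives
$$\mu_2(WH)\,\frac{2x_s^2}{\tau^2}\le\hat x^\top W\hat x=\hat y^\top W\hat y\le2\mu_n(WH)\sum_{v\in\mathcal A}m_vy_v^2.$$
Thus $\tau^2\kappa_1\ge x_s^2/\sum_{v\in\mathcal A}m_vy_v^2$. Combine this with $\kappa_2\le\kappa(L^2)$, (16) and (17). ∎

**Theorem 4 (Attainable Gain).** *Let $\chi\ge2$, $0<\lambda<1$ and $R=1+4\lambda(1-\lambda^{\chi-2})$. There is a sequence of $\chi$-colorable quadratic instances with $\kappa_1\to\infty$ and $\liminf\kappa_1/\kappa_2\ge R$. In particular, the supremum of $\kappa_1/\kappa_2$ over all instances is at least $5$.*

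*Proof.* Put $k=\chi-2$ and $S_i=\lambda^{k-i}$ for $0\le i\le k$. Let $\pi_0=S_0$. For $1\le i\le k$, let
$$\pi_i=S_i-S_{i-1},\qquad \gamma_i=\lambda\pi_i,\qquad b_i=2\gamma_i,$$
and set $\gamma_{k+1}=b_{k+1}=1$. Then
$$\sum_{i=1}^{k+1}\frac{b_i^2}{\gamma_i}=1+2\sum_{i=1}^kb_i=R,\qquad \sum_{i=1}^{k+1}b_i\le3.\tag{18}$$
Given $g_0,\dots,g_k$, put $\bar g_i=S_i^{-1}\sum_{j\le i}\pi_jg_j$ and $g_{k+1}=0$. For $1\le i\le k$,
$$S_{i-1}\bar g_{i-1}^2+\pi_ig_i^2=S_i\bar g_i^2+\gamma_i(g_i-\bar g_{i-1})^2.$$
Summing gives Helmert's classical identity
$$\sum_{i=1}^{k+1}\gamma_i(g_i-\bar g_{i-1})^2=\sum_{i=0}^k\pi_ig_i^2.\tag{19}$$

*The digraph.* Fix an integer $B>\max\{6k,\ 3/\min_ib_i\}$ and an integer $T\ge B^{k+1}$. There are levels $\ell=1,\dots,T$. At level $\ell$, put $r_0=0$, $r_i=B^i$ for $1\le i\le k$, and $r_{k+1}=\ell$.

A *regular* level, $\ell\ge B^{k+1}$, has nodes $(\ell,0),\dots,(\ell,k+1)$. It has internal arcs $(\ell,j)\to(\ell,i)$ for $j<i$, and exit arcs $(\ell,i)\to(\ell-2r_i,0)$ for $1\le i\le k$. A *terminal* level, $\ell<B^{k+1}$, consists of the single arc $(\ell,0)\to(\ell,k+1)$.

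The source is $s=(T,0)$, and we discard the levels not reachable from it. The sinks are the nodes $(\ell,k+1)$. The second index is a proper coloring with $\chi$ colors. Let $\mathcal A$ consist of the nodes with positive second index, and set
$$x_{(\ell,i)}=\ell-r_i,\qquad y_{(\ell,i)}=r_i.$$
This pair is isometric, it has the zeros required by Lemma 5, and $x_s=T$.

*The flow.* At a regular level, let node $i\ge1$ receive the flow $F_i=\sigma_\ell b_i/r_i$, where $\sigma_\ell>0$ is chosen below. A fraction $\pi_j/S_{i-1}$ of it comes from node $j<i$.

For $1\le j\le k$, the internal arcs leaving node $j$ carry at most $\sum_{i>j}F_i\le3\sigma_\ell/(Br_j)$. The rest leaves through the exit arc, which therefore carries
$$E_j\ge\frac{\sigma_\ell}{r_j}\Big(b_j-\frac3B\Big)>0.\tag{20}$$
The outflow of $(\ell,0)$ is a positive multiple of $\sigma_\ell$. Going down from $\ell=T$, choose $\sigma_\ell$ so that this outflow equals the inflow, or equals one at the source. A terminal level sends its whole inflow to its sink.

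*The masses.* At a regular level, set
$$p_{(\ell,i)}=\sigma_\ell\pi_i\quad(0\le i\le k),\qquad m_{(\ell,i)}=\frac{F_i^2}{\sigma_\ell\gamma_i}\quad(1\le i\le k+1).$$
At a terminal level with inflow $F$, set $p_{(\ell,0)}=m_{(\ell,k+1)}=F$. By (19), inequality (14) holds with equality, level by level.

Let $\Sigma$ be the sum of $\sigma_\ell$ over the regular levels. The terminal inflows sum to at most one, so (18) gives
$$\sum_up_u\le\Sigma+1,\qquad \sum_{v\in\mathcal A}m_vy_v^2\le R\Sigma+B^{2k+2}.$$

*The ratio.* Flow conservation gives $T=\sum_{u\to v}\varphi_{uv}(x_u-x_v)$, and every term is nonnegative. By (18) and (20), the arcs with tail in a regular level $\ell$ contribute
$$\sum_{j=1}^k2r_jE_j+\ell F_{k+1}\ge\sigma_\ell\,(R-6k/B).$$
Hence $\Sigma\le T/(R-6k/B)$. As $T\to\infty$, the right side of (15) has lower limit at least $(R-6k/B)^2/R$. Letting $B\to\infty$ proves the first claim. The second follows by letting $\chi\to\infty$ and then $\lambda\to1$. ∎

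## 6 Communication Rates and Discussion

We count one communication round for each multiplication by $W$ or $L$. An iteration of (2) takes one round, and an iteration of (3) takes $2q+2$. The count given in [1] is $2q+1$, but already for $q=0$ the update depends on gradients two hops away.

Take a minimizer $W$ of $\mathcal P2$, scaled so that $(1-\varepsilon_1)V_{H_\delta}\preceq W\preceq(1+\varepsilon_1)V_{H_\Delta}$. Iteration (2) multiplies $(W^+)^{1/2}(x-x^\star)$ by $I-W^{1/2}\bar HW^{1/2}$, where $\bar H$ is an averaged Hessian. So it contracts by the factor $\varepsilon_1$ per round, for all costs satisfying Assumption 1.

For quadratic costs, iteration (3) multiplies $L^+(x-x^\star)$ by $(I-LHL)^{q+1}$. Taking $H=H_\delta$ or $H=H_\Delta$ shows that its worst-case factor per round is at least $\sqrt{\varepsilon_2}$, for every $L$ and $q$.

Suppose $\varepsilon_1>0$, so that $\varepsilon_2>0$ by Theorem 2. The ratio of the worst-case convergence exponents per round is then at most
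$$\mathsf s=\frac{\log\sqrt{\varepsilon_2}}{\log\varepsilon_1},$$
with equality for quadratic instances under optimal weights.

**Corollary 2 (Speedup per Round).** *Every instance with $\varepsilon_1>0$ has $\mathsf s<9$. Moreover:*

1. *on bipartite graphs, $\mathsf s\le1/2$, and this constant is optimal;*
2. *$\mathsf s\le1+o(1)$ as $\kappa_2\to1$;*
3. *$\mathsf s\le9/2+o(1)$ as $\kappa_2\to\infty$, and $\mathsf s\ge5/2-o(1)$ along some such sequence of quadratic instances.*

*Proof.* Put $a=-\log\sqrt{\varepsilon_2}$, so that $\tanh a=1/\kappa_2$. Corollary 1 gives
$$-\log\varepsilon_1=2\operatorname{artanh}(1/\kappa_1)\ge\tfrac29\tanh a.$$
Theorem 2 gives $-\log\varepsilon_1\ge a-\log5$. Thus
$$\mathsf s\le\frac{9a}{2\tanh a},\qquad\text{and}\qquad \mathsf s\le\frac a{a-\log5}\quad\text{if }a>\log5.$$
The first bound increases with $a$ and the second decreases. Both are below $9$ at $a=1.82$. Their limits as $a\to0$ and $a\to\infty$ give the upper bounds in items 3 and 2.

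On bipartite graphs, $\varepsilon_1\le\varepsilon_2$ by Corollary 1. The two lower bounds follow from Theorem 4, because $\mathsf s\sim\kappa_1/(2\kappa_2)$ when both condition numbers diverge. ∎

In particular, on trees and rectangular grids, optimally weighted gradient descent has at least twice the worst-case convergence exponent per round of unit-step DANA. These statements concern optimal worst-case guarantees. They do not predict individual runs with nonquadratic costs, such as those reported in [1].

**Remark 2 (Chebyshev Acceleration).** For quadratic costs, both methods can be accelerated by Chebyshev polynomials. For large condition numbers, the standard exponents per round become $2/\sqrt{\kappa_1}$ and $1/\sqrt{\kappa_2}$ to leading order. The speedup is then at most $c_\chi/2$. This is at most one on $4$-colorable graphs, including all planar graphs. On general graphs, Theorem 4 gives speedups approaching $\sqrt5/2>1$.

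**Remark 3 (No Reverse Inequality).** Take a star whose leaves have curvature $1$ and whose center has curvature $h$. Unit weights give $\kappa_1\le1+(n-1)h$. For any Laplacian with weights $w_j$, the central column of $H^{1/2}L$ gives $\mu_n(LHL)\ge\sum_jw_j^2$. Testing with $e_i-e_j$, for the two leaves of smallest weight, gives $\mu_2(LHL)\le(1+h)\sum_jw_j^2/(n-1)$. So $\kappa_2\ge(n-1)/(1+h)$, while $\kappa_1\to1$ as $h\to0$.

## 7 Conclusion and Future Work

The two-sided design can be arbitrarily worse than optimal gradient weights, but it can be better only by a constant factor, and only on graphs with an odd cycle. The bound comes from dominating $L^2$ by a one-hop Laplacian, for which the optimal constant is $(3-4/\chi)^2$.

Three questions remain open. The first is the exact supremum of $\kappa_1/\kappa_2$, which lies in $[5,9]$. The second is whether the square root in Theorem 2 can be removed. The third is how many agents a given gain requires, since our extremal networks are very large.
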